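# The Cost of Isomorphisms between Formalisms for Representing Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Jiang and Quan proved that all universal knowledge representation formalisms are recursively isomorphic, with no bound on the cost of the isomorphism. We show that an isomorphism is as cheap as translation. Take any two universal formalisms and translations of a canonical formalism into them, the first of which never shortens its input; such translations always exist. We construct an isomorphism from the first formalism to the second that calls each translation once and otherwise runs in linear time and logarithmic space. Hence two formalisms that are universal under polynomial-time translations are isomorphic via a polynomial-time bijection, provided that the translations into the first can be chosen honest or that a standard derandomization hypothesis holds. For Gödel numberings, a polynomial-time isomorphism was known under P = NP. We also determine when the inverse can be made efficient. All such formalisms with polynomial-time syntax are isomorphic in polynomial time in both directions if and only if the range of every polynomial-time injection includes the range of a polynomial-time invertible one. This condition is also equivalent to the Hartmanis–Baker conjecture, whose truth we leave open.

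## Introduction

Knowledge can be written as a logical theory, as a program, or as the parameters of a network. How much the choice matters is an old question in artificial intelligence. Zhang, Jiang and Quan (2025) made it precise by introducing an abstract notion of *knowledge representation formalism* (KRF). A KRF is universal if every KRF can be effectively translated into it. Their main theorem says that any two universal KRFs are related by a recursive bijection that preserves the represented knowledge.

What this means for the choice of a formalism depends on the cost of the bijection. Their proof, like that of Rogers (1958) for Gödel numberings, goes back and forth between the two languages. To translate one theory it first translates all the earlier ones, of which there may be exponentially many. Some cost is unavoidable, since an isomorphism is itself a translation. The question is whether bijectivity costs anything more.

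For programming systems this question is fifty years old. Hartmanis and Baker (1975) considered the Gödel numberings into which all others translate in polynomial time, and conjectured that they are polynomial-time isomorphic. Machtey, Winklmann and Young (1978) obtained polynomial-time isomorphisms under the assumption P = NP. That is the strongest earlier result we know for this class.

This work makes three contributions.

First, we strengthen the isomorphism theorem for all universal KRFs, with no unproved assumption (Theorem 1). Given translations of a canonical KRF into the source and the target, the first of which does not shorten its input, an isomorphism can be computed with one call to each and linear additional time. It agrees with a fixed translation outside an arbitrarily sparse set of theories.

Second, we obtain polynomial-time isomorphisms between KRFs that are universal under polynomial-time translations (Theorem 2). This is unconditional if the translations into the source can be chosen honest, that is, if they shrink lengths at most polynomially. In general it needs only a derandomization hypothesis, which follows from P = NP and also from widely believed circuit lower bounds.

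Third, we characterize when all such KRFs with polynomial-time syntax are isomorphic in polynomial time in both directions (Theorem 3). The only obstacle is a *scrambler*, essentially a scrambling function in the sense of Kurtz, Mahaney and Royer (1995). All three results carry over to Gödel numberings (Theorem 4). In particular, the two-way Hartmanis–Baker conjecture holds exactly when no scrambler exists.

## Conventions and Notations

Let $S=\{0,1\}^*$, ordered by length and then lexicographically. We write $|x|$ for the length of $x$ and $\#x$ for the number of strings preceding $x$. Thus $|x|\le\#x<2^{|x|+1}$. Logarithms are to base 2. We abbreviate "recursively enumerable" to r.e.

Time and space are measured on multitape Turing machines with read-only input and write-only output. A resource bound for a function is required only on its domain.

A function $f$ on strings is *non-shrinking* if $|f(x)|\ge|x|$ for all $x$, and *length-increasing* if $|f(x)|>|x|$ for all $x$. It is *honest* if $|x|\le r(|f(x)|)$ for some polynomial $r$ and all $x$. Such polynomials are taken to be strictly increasing, with natural coefficients. For a string $u$, we write $f_u$ for the function $x\mapsto f(ux)$.

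## Framework

We use the framework of Zhang, Jiang and Quan (2025) and recall what is needed.

**Knowledge Bases.** Fix a class $\mathscr D$ of databases and a query language $\mathscr Q$ in their sense. In particular, $\mathscr Q$ is a recursive class of first-order sentences that contains a non-tautology, and database-query pairs are coded by strings. A *knowledge base* (KB) is a subset of $\mathscr D\times\mathscr Q$ that contains every pair whose query is a tautology and is closed under the following operations:

- replacing the query by a logical consequence in $\mathscr Q$;
- conjoining two queries over the same database;
- extending the database;
- renaming constants injectively.

Let $\mathit{cl}(X)$ be the least KB that includes $X$. We need only two facts.

1. The least KB $\bot=\mathit{cl}(\emptyset)$ and the greatest KB $\top=\mathscr D\times\mathscr Q$ are r.e. and distinct.
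2. An r.e. index of $\mathit{cl}(X)$ can be computed from one of $X$ (Zhang, Jiang and Quan 2025, Lemma 1).

A family of KBs indexed by strings, or by pairs of strings, is *effective* if membership in its KBs is r.e. uniformly in the index. When we specify a family only on a recursive set of indices, its other members are $\bot$.

**Formalisms.** A formalism assigns KBs to legal expressions.

**Definition 1.** A *KRF* is an effective family $\Gamma$ of KBs indexed by a recursive set $\mathit{dom}(\Gamma)\subseteq S$, whose members are called *theories*.

**Definition 2.** A *reduction* from $\Gamma$ to $\Gamma_0$ is a recursive function $p:\mathit{dom}(\Gamma)\to\mathit{dom}(\Gamma_0)$ with $\Gamma_0(p(\pi))=\Gamma(\pi)$ for all theories $\pi$. An *isomorphism* is a bijective reduction. A KRF is *universal* if every KRF has a reduction to it.

Statements about complexity need a definite encoding, so we fix a version of the canonical KRF. Let $W_0,W_1,\dots$ be a standard enumeration of the r.e. subsets of $S\times\mathscr D\times\mathscr Q$.

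**Definition 3.** The *canonical KRF* $\Theta$ has domain $S$ and is given by $\Theta(1^e)=\bot$ and
$$\Theta(1^e0x)=\mathit{cl}(\{(D,\phi):(x,D,\phi)\in W_e\}).$$

By the second fact above, $\Theta$ is a KRF.

**Lemma 1.** *For every effective family $\Lambda(u,x)$ there is a nonempty string $u$ such that $\Theta(ux)=\Lambda(u,x)$ for all $x$.*

*Proof.* Kleene's recursion theorem gives an $e$ with $W_e=\{(x,D,\phi):(D,\phi)\in\Lambda(1^e0,x)\}$. Take $u=1^e0$. ∎

We call $u$ a *header* for the family. In particular, every KRF $\Gamma$ has a header $v$, with $\Theta(v\pi)=\Gamma(\pi)$ for all its theories. Hence $\Theta$ is universal, and a KRF is universal iff $\Theta$ reduces to it.

## Universal KRFs

In this section we turn arbitrary reductions into an isomorphism of the same cost. Injectivity comes first, and a suitable header provides it. The next lemma adapts the collision argument used to show that complete sets are one-one complete (Dowd 1982; Ganesan and Homer 1992).

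**Lemma 2.** *Let $f$ be a reduction from $\Theta$ to $\Gamma$, and let $\Lambda(u,x)$ be an effective family. There is a string $u$ such that $f_u$ is injective and $\Gamma(f(ux))=\Lambda(u,x)$ for all $x$.*

*Proof.* Define
$$\Lambda'(u,x)=\begin{cases}\bot&\text{if }f(uz)=f(ux)\text{ for some }z<x,\\ \top&\text{otherwise, if }f(uz)=f(ux)\text{ for some }z>x,\\ \Lambda(u,x)&\text{otherwise.}\end{cases}$$
This family is effective: the first condition is decidable, the second is r.e., and $\Lambda(u,x)\subseteq\top$. Let $u$ be a header for it.

Suppose $f_u$ takes some value more than once, and let $x<z$ be the first two arguments with this value. Then
$$\top=\Theta(ux)=\Gamma(f(ux))=\Gamma(f(uz))=\Theta(uz)=\bot,$$
a contradiction. So $f_u$ is injective, and the third case always applies. ∎

**Lemma 3.** *There is a non-shrinking reduction from $\Theta$ to every universal KRF.*

*Proof.* Given a reduction $f$, apply Lemma 2 with $\Lambda(u,1^i0x)=\Theta(x)$. Send $x$ to $f(u1^i0x)$ for the least $i$ such that this string has length at least $|x|$. Such an $i$ exists by injectivity. ∎

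Surjectivity is harder. The isomorphism has to reach every theory that a given reduction misses, and it has no time to look for these theories. The main theorem shows that this can still be done.

**Theorem 1.** *Let $\Gamma$ and $\Gamma_0$ be universal KRFs. Let $f$ be a non-shrinking reduction from $\Theta$ to $\Gamma$, and let $g$ be any reduction from $\Theta$ to $\Gamma_0$. Let $\alpha:\mathbb N\to\mathbb N$ be recursive, nondecreasing and unbounded. Then there are a string $u$ and an isomorphism $h$ from $\Gamma$ to $\Gamma_0$ with the following properties.*

1. *There are functions $q$ and $c$, computable in linear time and logarithmic space, such that $|q(\pi)|\le|\pi|$ and*
$$h(\pi)=c\big(\pi,\ f(q(\pi)),\ g(u\pi)\big)\qquad\text{for all }\pi\in\mathit{dom}(\Gamma).$$
2. *For every $n$, we have $h(\pi)=g(u\pi)$ for all but at most $\alpha(n)$ theories $\pi$ of length at most $n$. Each exception satisfies $|h(\pi)|\le\log|\pi|$.*

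*Sketched Proof.* By Lemma 2, we can make $\pi\mapsto g(u\pi)$ an injective reduction. Its range may be undecidable, because very long inputs may have very short outputs. A very short output describes the same KB as the input, so it can be replaced by a longer equivalent taken from a small table. This makes the range decidable without a second call to $g$ on a long string.

A slow process then lists the theories that remain uncovered. It assigns to each a preimage so long that, on that input, the process can be replayed in the available time. One call to $f$ recognizes these preimages. The full proof is in the appendix. ∎

By Lemma 3, Theorem 1 applies to every pair of universal KRFs, so it contains the isomorphism theorem of Zhang, Jiang and Quan. It also transfers resource bounds.

**Corollary 1.** *Let $f$ and $g$ be as in Theorem 1, and let $T$ be nondecreasing with $T(n)\ge n$ and $T(n+1)=O(T(n))$. The isomorphism $h$ satisfies all of the following.*

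1. *If $f$ and $g$ are computable in time $O(T(n))$, so is $h$.*
2. *If $f$ and $g$ are computable in logarithmic space, so is $h$.*
3. *If $|g(x)|\le|x|+O(1)$, then $|h(\pi)|\le|\pi|+O(1)$.*

For $\Gamma=\Theta$ we may take $f$ to be the identity. Thus there is an isomorphism from $\Theta$ to $\Gamma_0$ in time $O(T(n))$ *if and only if* there is a reduction in that time. This includes linear time.

It may seem odd that an isomorphism *out of* $\Gamma$ should use a reduction *into* $\Gamma$. The following construction, modeled on that of Joseph and Young (1985), shows that this dependence cannot be removed.

**Example 1.** For a recursive injection $s:S\to S$, put $\Theta^s(s(x))=\Theta(x)$, and put $\Theta^s(y)=\bot$ for $y\notin\mathit{ran}(s)$. To enumerate $\Theta^s(y)$, enumerate $\bot$ while searching for a preimage $x$ of $y$, and enumerate $\Theta(x)$ if one is found. So $\Theta^s$ is a KRF with domain $S$, and $s$ reduces $\Theta$ to it. Every theory of $\Theta^s$ that represents $\top$ lies in $\mathit{ran}(s)$.

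**Proposition 1.** *Some universal KRF has no polynomial-time isomorphism onto $\Theta$, although it has a linear-time reduction to $\Theta$.*

*Proof.* There is an infinite recursive set $I$ with no infinite subset in P (Berman and Hartmanis 1977; Ko and Moore 1981). Let $s$ be a recursive bijection from $S$ to $I$. Prefixing a header reduces $\Theta^s$ to $\Theta$ in linear time.

Let $w$ be a header for the constant family $\top$. If $h$ were a polynomial-time isomorphism from $\Theta^s$ to $\Theta$, then $\{y:h(y)\text{ begins with }w\}$ would be an infinite subset of $I$ in P. ∎

## Polynomially Universal KRFs

We now turn to formalisms into which knowledge can be translated efficiently.

**Definition 4.** A KRF is *p-universal* if every KRF has a polynomial-time reduction to it. It is *honestly p-universal* if these reductions can be chosen honest.

Because of headers, it suffices to test either property on reductions from $\Theta$. Honesty is a mild requirement. For example, it can be met whenever theories can be lengthened at will, in polynomial time, by adding comments. It also follows from the standard derandomization hypothesis below.

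> **(H)** Some polynomial-time algorithm, given a Boolean circuit that accepts at least half of its inputs, finds an accepted input.

Hypothesis (H) holds if P = NP. It also holds if some language in $\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\varepsilon n}$, for some $\varepsilon>0$ and all large $n$ (Impagliazzo and Wigderson 1997).

**Lemma 4.** *There is an injective, length-increasing, polynomial-time reduction from $\Theta$ to every honestly p-universal KRF. Under (H), every p-universal KRF is honestly p-universal.*

**Theorem 2.** *Let $\Gamma$ and $\Gamma_0$ be p-universal KRFs.*

1. *If $\Gamma$ is honestly p-universal, there is a polynomial-time isomorphism from $\Gamma$ to $\Gamma_0$.*
2. *If both are honestly p-universal and have domains in P, it can be chosen so that its inverse is computable in time $2^{O(n)}$.*

*Under (H), the honesty assumptions can be omitted.*

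The first part follows from Lemma 4 and Corollary 1. The lemma and the second part are proved in the appendix.

Can the inverse also run in polynomial time? Call two KRFs *p-isomorphic* if some isomorphism $h$ between them is computable in polynomial time in both directions. A KRF that is p-isomorphic to $\Theta$ has its domain in P: run the clocked algorithm for the map to $\Theta$, and check that the inverse map returns the input. We therefore consider domains in P. The answer depends on a notion that does not mention knowledge at all.

**Definition 5.** An *embedding* is a polynomial-time function $e:S\to S$ for which there is a polynomial-time $d:S\to S$ with $d(e(x))=x$ for all $x$. A *scrambler* is a polynomial-time injection $s:S\to S$ whose range does not include the range of any embedding.

Apart from dropping honesty, this is the notion of a scrambling function due to Kurtz, Mahaney and Royer (1995), who phrase it in terms of paddable subsets of the range. They showed that such functions exist relative to a random oracle, and that their existence refutes the isomorphism conjecture for NP and for the r.e. sets, among other classes.

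We need a converse. An embedding into the range of a reduction need not preserve meaning, so it cannot be used as a reduction directly. The next lemma chooses the meaning to fit the embedding. For a reduction $f$ from $\Theta$, put
$$R_u=\{y: y=f(uz)\text{ for some }z\text{ with }|z|\le 2\,\#y+1\}.$$
These sets are recursive uniformly in $u$.

**Lemma 5.** *Let $f$ be a reduction from $\Theta$ to a KRF $\Gamma$ whose domain is in P. Suppose that $R_u$ includes the range of an embedding whenever $f_u$ is injective. Then $\Gamma$ is p-isomorphic to $\Theta$.*

*Sketched Proof.* We use a header $u$ that searches for an embedding into its own set $R_u$. The search converges, and the header interprets each theory through the decoder of the current candidate. The final candidate is therefore a reduction on all long inputs. The full proof is in the appendix. ∎

This gives the characterization.

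**Theorem 3.** *All p-universal KRFs with domains in P are p-isomorphic iff there is no scrambler. All honestly p-universal KRFs with domains in P are p-isomorphic iff there is no honest scrambler. When either statement fails, it fails for two KRFs with domain $S$.*

*Proof.* Let $s$ be a scrambler. Then $\Theta^s$ is p-universal, and honestly so if $s$ is honest. Suppose $h$ is a p-isomorphism from $\Theta$ to $\Theta^s$, and let $w$ be a header for the constant family $\top$. Then $x\mapsto h(wx)$ is an embedding. Its values represent $\top$, so they lie in $\mathit{ran}(s)$, a contradiction.

Conversely, let $f$ be a polynomial-time reduction from $\Theta$ to $\Gamma$, where $\mathit{dom}(\Gamma)\in\mathrm P$. Take any $u$ for which $f_u$ is injective. For each $x$, the $|x|+1$ strings $f(u1^i0x)$ with $0\le i\le|x|$ are distinct. Hence one of them, say $y$, has $\#y\ge|x|$. Let $s_u(x)$ be the one with the least $i$.

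The function $s_u$ is a polynomial-time injection, and it is honest if $f$ is. Its range lies in $R_u$, because
$$|1^i0x|\le2|x|+1\le2\,\#s_u(x)+1.$$
Suppose there is no scrambler, or that $f$ is honest and there is no honest scrambler. Then $R_u$ includes the range of an embedding. By Lemma 5, $\Gamma$ is p-isomorphic to $\Theta$. Both statements follow by transitivity. ∎

Isomorphism results for sets can now be transferred to KRFs. Recall that the Berman–Hartmanis conjecture asserts that all NP-complete sets are p-isomorphic.

**Corollary 2.** *Assume that P = UP or that the Berman–Hartmanis conjecture holds. Then all honestly p-universal KRFs with domains in P are p-isomorphic. If (H) also holds, the word "honestly" can be omitted.*

**Corollary 3.** *Suppose $\mathit{dom}(\Gamma)\in\mathrm P$ and some reduction from $\Theta$ to $\Gamma$ is computed by a P-uniform family of $\mathrm{AC}^0$ circuits, with output length determined by input length. Then $\Gamma$ is p-isomorphic to $\Theta$.*

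Finally, little in these arguments is specific to KBs. A *programming system* is a uniformly partial recursive family of partial functions, indexed by a recursive set of strings. The universal ones with domain $S$ are the Gödel numberings. We take the Hartmanis–Baker conjecture in its two-way form: all p-universal Gödel numberings are p-isomorphic.

**Theorem 4.** *Theorems 1–3 and Corollaries 1–3 hold for programming systems in place of KRFs, with the corresponding canonical system in place of $\Theta$. Moreover, the following are equivalent:*

1. *no scrambler exists;*
2. *all p-universal KRFs over $(\mathscr D,\mathscr Q)$ with domains in P are p-isomorphic;*
3. *the Hartmanis–Baker conjecture holds;*
4. *all r.e. sets that are complete under polynomial-time many-one reductions are p-isomorphic.*

## Conclusions and Related Work

Any two universal KRFs are isomorphic at the cost of one call to each of two reductions from the canonical KRF, the first being non-shrinking. For p-universal KRFs with domains in P, polynomial-time isomorphisms in both directions always exist exactly when there is no scrambler.

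Two questions remain open. We have not decided whether scramblers exist, so the Hartmanis–Baker conjecture is characterized here but not settled. We also do not know whether honesty can be removed from Theorem 2(1) without (H).

The purely recursive isomorphism theorem belongs to a line that starts with Rogers (1958) and continues with the theory of complete and precomplete numberings (Mal'cev 1963; Ershov 1973). These results give no resource bounds. Schnorr (1975) showed that optimal Gödel numberings have isomorphisms that change lengths by at most a constant. His theorem controls length in both directions but not time, whereas Corollary 1 controls length and time together in one direction.

The closest work is that of Machtey, Winklmann and Young (1978), who construct isomorphisms within several complexity classes and assume P = NP for polynomial time. For the forward map, Theorems 2 and 4 need no hypothesis when the source is honestly p-universal, and only (H) otherwise. For both directions, Corollary 2 weakens P = NP to the conjunction of P = UP and (H), and Theorem 4 gives a necessary and sufficient condition.

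The direction of Theorem 3 that starts from a scrambler is the argument of Kurtz, Mahaney and Royer (1995). Our contribution is the converse. For complete sets in exponential time, characterizations of the isomorphism conjecture were given by Ganesan (1992), using a special type of one-way function, and by Wang (1995), using productive functions. Agrawal and Watanabe (2009) use easily invertible parts of one-way functions, called easy cylinders, in a sufficient condition for nonuniform isomorphisms of NP-complete sets. Lemma 5 shares that idea, but asks only for the existence of an embedding into a range.

Among our tools, the slow process is a form of the looking-back technique of Ladner (1975), and the chain argument is that of Berman and Hartmanis (1977). The use of derandomization to lengthen reductions goes back to Agrawal (2002).

## References

Agrawal, M. 2002. Pseudo-random generators and structure of complete degrees. In *Proc. CCC*.

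Agrawal, M. 2011. The isomorphism conjecture for constant depth reductions. *J. Comput. Syst. Sci.* 77.

Agrawal, M.; Allender, E.; Impagliazzo, R.; Pitassi, T.; and Rudich, S. 2001. Reducing the complexity of reductions. *Computational Complexity* 10.

Agrawal, M.; and Watanabe, O. 2009. One-way functions and the Berman–Hartmanis conjecture. In *Proc. CCC*.

Berman, L.; and Hartmanis, J. 1977. On isomorphisms and density of NP and other complete sets. *SIAM J. Comput.* 6.

Dowd, M. 1982. Isomorphism of complete sets. Technical report, Rutgers University.

Ershov, Yu. L. 1973. Theorie der Numerierungen I. *Z. Math. Logik Grundlagen Math.* 19.

Ganesan, K. 1992. One-way functions and isomorphism conjecture. In *Proc. FSTTCS*.

Ganesan, K.; and Homer, S. 1992. Complete problems and strong polynomial reducibilities. *SIAM J. Comput.* 21.

Grollmann, J.; and Selman, A. L. 1988. Complexity measures for public-key cryptosystems. *SIAM J. Comput.* 17.

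Hartmanis, J.; and Baker, T. P. 1975. On simple Gödel numberings and translations. *SIAM J. Comput.* 4.

Impagliazzo, R.; and Wigderson, A. 1997. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In *Proc. STOC*.

Joseph, D.; and Young, P. 1985. Some remarks on witness functions for nonpolynomial and noncomplete sets in NP. *Theor. Comput. Sci.* 39.

Ko, K.; and Moore, D. 1981. Completeness, approximation and density. *SIAM J. Comput.* 10.

Kurtz, S. A.; Mahaney, S. R.; and Royer, J. S. 1995. The isomorphism conjecture fails relative to a random oracle. *J. ACM* 42.

Ladner, R. E. 1975. On the structure of polynomial time reducibility. *J. ACM* 22.

Machtey, M.; Winklmann, K.; and Young, P. 1978. Simple Gödel numberings, isomorphisms, and programming properties. *SIAM J. Comput.* 7.

Mal'cev, A. I. 1963. Sets with complete numberings. *Algebra i Logika* 2.

Rogers, H. 1958. Gödel numberings of partial recursive functions. *J. Symb. Log.* 23.

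Schnorr, C. P. 1975. Optimal enumerations and optimal Gödel numberings. *Math. Systems Theory* 8.

Wang, J. 1995. Productive functions and isomorphisms. *Math. Systems Theory* 28.

Zhang, H.; Jiang, G.; and Quan, D. 2025. A theory of formalisms for representing knowledge. In *Proc. AAAI*. Extended version: arXiv:2412.11855.

## Appendix: Detailed Proofs

### Proofs in Section "Universal KRFs"

We first show that any recursive process can be slowed down until its progress is cheap to read off from the length of the input.

**Lemma 6.** *Let $E$ and $B$ be total recursive functions on finite sequences of natural numbers, with values in $S$ and $\mathbb N$ respectively. There is a recursive sequence $n_0<n_1<\cdots$ with the following properties, where $E_s=E(n_0,\dots,n_{s-1})$ and $B_s=B(n_0,\dots,n_{s-1})$.*

1. *For all $s$, we have $n_s\ge B_s$ and $|E_s|\le\log n_s$.*
2. *Given a string of length $n$, one can decide in linear time and logarithmic space whether $n\ge n_0$. If so, within the same bounds one can compute $s$, $n_s$ and $E_s$ for the largest $s$ with $n_s\le n$.*

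*Proof.* Let $M$ be a machine that reads the whole binary code of a sequence, writes the value of $E$, and then writes the value of $B$ in unary. Put $\tau_{-1}=0$. Let $\tau_s$ be the larger of $\tau_{s-1}+1$ and the running time of $M$ on $(n_0,\dots,n_{s-1})$, and let $n_s=2^{\tau_s}$. Property 1 follows, because $B_s$ and $|E_s|$ are at most $\tau_s$.

For Property 2, the case $n=0$ is trivial. Otherwise count the input in binary, which takes linear time, and put $\ell=\lfloor\log n\rfloor$. Then $n_s\le n$ iff $\tau_s\le\ell$. Run $M$ successively on $(\,)$, $(n_0)$, $(n_0,n_1)$, and so on, for at most $\ell$ steps each. Stop at the first $s$ with $\tau_s>\ell$, keeping the result of the preceding run.

There are at most $\ell+1$ runs. Each has an input of length $O(\ell)$, since the preceding input was read within $\ell$ steps and the new entry has at most $\ell+1$ bits. So the runs take time polynomial in $\ell$ and space $O(\ell)$. ∎

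**Proof of Theorem 1.** Write $Y=\mathit{dom}(\Gamma_0)$. Let $A(s)$ be the least $m$ with $\alpha(m)\ge2(s+1)$. Any sequence with $n_s\ge A(s)$ for all $s$ satisfies
$$|\{s:n_s\le n\}|\le\alpha(n)/2\qquad\text{for all }n.\tag{1}$$

*Step 1: an injective reduction and a padding function.* Apply Lemma 2 to $g$ and the family
$$\Lambda(u',0\pi)=\Gamma(\pi),\qquad \Lambda(u',1^{i+1}0y)=\Gamma_0(y),$$
where $\pi\in\mathit{dom}(\Gamma)$, $y\in Y$ and $i\ge0$. For the resulting string $u'$, put
$$u=u'0,\qquad a(\pi)=g(u\pi),\qquad b(y,i)=g(u'1^{i+1}0y).$$
Then $\Gamma_0(a(\pi))=\Gamma(\pi)$ and $\Gamma_0(b(y,i))=\Gamma_0(y)$. The functions $a$ and $b$ are injective and have disjoint ranges. In particular, $Y$ is infinite.

*Step 2: making the range recursive.* For $k\ge1$, define a finite table $L_k$ on $\{y\in Y:\#y<k\}$. Its entry $L_k(y)$ is $b(y,i)$ for the least $i\ge1$ with $\#b(y,i)\ge k$. Such an $i$ exists because $b$ is injective, and $L_k$ is computable from $k$.

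Apply Lemma 6 with the following values on sequences of length $s$: $E$ is an explicit listing of $L_{s+1}$, and $B$ is $A(s)$. Call the resulting sequence $m_0<m_1<\cdots$, and let $\beta(n)=|\{s:m_s\le n\}|$. The function $\beta$ is recursive, nondecreasing and unbounded, and $\beta(n)\le\alpha(n)/2$ by (1). For $\pi\in\mathit{dom}(\Gamma)$, define
$$F(\pi)=\begin{cases}L_{\beta(|\pi|)}(a(\pi))&\text{if }\#a(\pi)<\beta(|\pi|),\\ a(\pi)&\text{otherwise.}\end{cases}$$

*Claim 1.* $F$ is an injective reduction from $\Gamma$ to $\Gamma_0$. Its range is recursive and omits infinitely many elements of $Y$.

Every value $F(\pi)$ has the form $a(\pi)$ or $b(a(\pi),i)$ with $i\ge1$. By Step 1, such a value represents $\Gamma(\pi)$ and determines $\pi$. No string $b(y,0)$ has either form. Finally, $\#F(\pi)\ge\beta(|\pi|)$ in both cases. Given $y$, we can therefore compute a bound on the length of any preimage of $y$. This proves the claim.

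The first case in the definition of $F$ applies to at most $\beta(n)$ theories of length at most $n$, because $a$ is injective. When it applies, Lemma 6 gives $|F(\pi)|\le\log|\pi|$. By the same lemma, $F(\pi)$ is computable from $\pi$ and $a(\pi)$ in linear time and logarithmic space: compute the current table, if there is one, and look up $a(\pi)$.

*Step 3: covering the missing theories.* Choose a header $v$ with $\Theta(v1^j0y)=\Gamma_0(y)$ for all $y\in Y$ and $j\ge0$. Given any finite sequence $(n_0,\dots,n_{s-1})$, define strings $t_r$ for $r\le s$, and $z_r,x_r$ for $r<s$, by induction on $r$:

- $t_r$ is the least element of $Y$ outside
$$F\big(\mathit{dom}(\Gamma)\setminus\{x_0,\dots,x_{r-1}\}\big)\ \cup\ \{t_0,\dots,t_{r-1}\};$$
- $z_r=v1^j0t_r$, where $j=\max(0,\ n_r-|v|-1-|t_r|)$;
- $x_r=f(z_r)$.

By Claim 1, each $t_r$ exists and can be computed. Apply Lemma 6 with $E(n_0,\dots,n_{s-1})=t_s$, and with $B(n_0,\dots,n_{s-1})$ the maximum of $A(s)$, $|v|+1+|t_s|$ and the numbers $|x_r|+1$ for $r<s$.

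We obtain infinite recursive sequences $n_s,t_s,z_s,x_s$. The choice of $B$ and the fact that $f$ is non-shrinking give
$$|z_s|=n_s\le|x_s|<n_{s+1}.\tag{2}$$
So the $x_s$ are distinct. The $t_s$ are distinct by definition, and $\Gamma(x_s)=\Theta(z_s)=\Gamma_0(t_s)$. Put $X=\{x_0,x_1,\dots\}$, and define
$$h(\pi)=\begin{cases}t_s&\text{if }\pi=x_s,\\ F(\pi)&\text{if }\pi\in\mathit{dom}(\Gamma)\setminus X.\end{cases}$$
In both cases, $\Gamma_0(h(\pi))=\Gamma(\pi)$.

*Claim 2.* $h$ is a bijection from $\mathit{dom}(\Gamma)$ to $Y$.

The function $h$ is injective on $X$ and on its complement. By the definition of $t_s$, no $t_s$ lies in $F(\mathit{dom}(\Gamma)\setminus X)$. Hence $h$ is injective.

Suppose $y\in Y$ is not a value of $h$. Then $y$ is none of the $t_s$, and either $y\notin\mathit{ran}(F)$ or $y=F(x_r)$ for some $r$. In both cases $y$ is eligible in the definition of $t_s$ for all large $s$. Hence $t_s<y$ for all large $s$, which is impossible because the $t_s$ are distinct. This proves the claim.

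*Step 4: the cost.* If $|\pi|<n_0$, then $\pi\notin X$ by (2). In this case let $q(\pi)$ be the empty string, and let $c$ output $F(\pi)$.

Otherwise let $s$ be largest with $n_s\le|\pi|$. By (2), $\pi\in X$ iff $\pi=x_s$. Let $q(\pi)=z_s$, which has length $n_s\le|\pi|$. The function $c$ compares $\pi$ with its second argument $f(z_s)=x_s$. If they are equal, it outputs $t_s$. If not, it computes $F(\pi)$ from $\pi$ and its third argument $a(\pi)$.

By Lemma 6 and Step 2, both $q$ and $c$ run in linear time and logarithmic space. This proves Property 1 and shows that $h$ is recursive.

By (1) and (2), at most $\alpha(n)/2$ elements of $X$ have length at most $n$. Each satisfies $|h(x_s)|=|t_s|\le\log n_s\le\log|x_s|$. Together with the exceptions counted in Step 2, this proves Property 2. ∎

Corollary 1 follows from these two properties and the closure of logarithmic space under composition.

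### Proofs in Section "Polynomially Universal KRFs"

**Proof of Lemma 4.** Let $f$ be a polynomial-time reduction from $\Theta$ with $|z|\le r(|f(z)|)$ for all $z$. Apply Lemma 2 with $\Lambda(u,1^i0x)=\Theta(x)$. Then $x\mapsto f(u1^{r(|x|)}0x)$ is an injective polynomial-time reduction. The argument of $f$ has length greater than $r(|x|)$, so the value has length greater than $|x|$.

Now assume (H), and let $f$ be any polynomial-time reduction from $\Theta$. Apply Lemma 2 with $\Lambda(u,1^{|w|}0wx)=\Theta(x)$. Fix $x$ of length $n$. As $w$ ranges over $\{0,1\}^{n+1}$, the strings $f(u1^{n+1}0wx)$ are distinct, so fewer than $2^n$ of them are shorter than $n$.

A circuit that tests whether $w$ gives a value of length at least $n$ can be built from $x$ in polynomial time. It accepts at least half of its inputs, so (H) finds such a $w$. Sending $x$ to the corresponding value is a non-shrinking, hence honest, polynomial-time reduction. ∎

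The next two proofs use the Cantor–Bernstein construction, as in Berman and Hartmanis (1977). Let $F$ be a reduction from $\Gamma$ to $\Gamma_0$ and $G$ one from $\Gamma_0$ to $\Gamma$, both injective and length-increasing. The *chain* of a theory is obtained by taking preimages alternately, for as long as they exist. We start with $G$ for a theory of $\Gamma$, and with $F$ for a theory of $\Gamma_0$. Lengths decrease along a chain, so a theory of length $n$ has a chain of at most $n+1$ terms.

**Lemma 7.** *The following maps are mutually inverse isomorphisms between $\Gamma$ and $\Gamma_0$:*
$$h(\pi)=\begin{cases}G^{-1}(\pi)&\text{if the chain of }\pi\text{ ends on the side of }\Gamma_0,\\F(\pi)&\text{otherwise,}\end{cases}$$
$$h'(y)=\begin{cases}G(y)&\text{if the chain of }y\text{ ends on the side of }\Gamma_0,\\F^{-1}(y)&\text{otherwise.}\end{cases}$$

*Proof.* Each preimage used exists, since otherwise the chain would end at once on the opposite side. Preimages can be found by finite search, so both maps are recursive. Applying $F$, $G$ or their inverses changes neither the represented KB nor the side on which the chain ends. Hence $h$ and $h'$ are reductions and undo each other. ∎

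**Proof of Theorem 2(2).** By Lemma 4, take injective, length-increasing, polynomial-time reductions $f$ and $g$ from $\Theta$ to $\Gamma$ and to $\Gamma_0$. Let $v$ be a header for $\Gamma$. Let $v'$ be a header with $\Theta(v'1^{\#y})=\Gamma_0(y)$ for all $y\in\mathit{dom}(\Gamma_0)$. Put
$$F(\pi)=g(v\pi),\qquad G(y)=f(v'1^{\#y}).$$
Both are injective, length-increasing reductions, and $|G(y)|>\#y$. Take $h$ and $h'$ from Lemma 7.

Let $|\pi|=n$. Every theory $y$ of $\Gamma_0$ on the chain of $\pi$ has $\#y<n$. So each preimage under $G$ on this chain can be found, or ruled out, by testing the first $n$ strings. The same holds for $F$, since a preimage of $y$ under $F$ precedes $y$. The domains are in P, and $F$ and $G$ take time polynomial in $n$ on the first $n$ strings. Hence $h$ runs in polynomial time.

For $|y|=n$, exhaustive search among shorter strings finds the chain of $y$ in time $2^{O(n)}$. Computing $G(y)$ also takes time $2^{O(n)}$. This bounds the time for $h'$. The last sentence of the theorem follows from Lemma 4. ∎

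**Proof of Lemma 5.** Let $(e_j,d_j)_{j\in\mathbb N}$ be an effective list of all pairs of polynomially clocked machines computing functions $S\to S$. Say that $j$ *passes* $(u,n)$ if
$$d_j(e_j(x))=x\quad\text{and}\quad e_j(x)\in R_u\qquad\text{for all }x\text{ with }|x|\le n.$$
This is decidable. Let $J(u,n)$ be the least $j<n$ that passes $(u,n)$, or $n$ if there is none. Define an effective family by
$$\Lambda(u,z)=\Theta\big(d_{J(u,|y|)}(y)\big),\qquad\text{where }y=f(uz).$$
Lemma 2 gives a string $u$ such that $f_u$ is injective and $\Gamma(f(uz))=\Lambda(u,z)$ for all $z$. Fix this $u$.

By hypothesis, some $j$ passes $(u,n)$ for every $n$. Let $j^*$ be the least such $j$, and write $(e,d)=(e_{j^*},d_{j^*})$. Each smaller $j$ fails for all large $n$. So there is an $N$ with $J(u,n)=j^*$ for all $n\ge N$.

Suppose $|e(x)|\ge N$. Since $e(x)\in R_u$, we have $e(x)=f(uz)$ for some $z$. Therefore
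$$\Gamma(e(x))=\Lambda(u,z)=\Theta(d(e(x)))=\Theta(x).\tag{3}$$

Choose a polynomial $r$ with $|d(y)|\le r(|y|)$ for all $y$, so that $|x|\le r(|e(x)|)$ for all $x$. Choose a header $w$ with $\Theta(w1^i0x)=\Theta(x)$ for all $i$ and $x$. Put
$$F(x)=e\big(w1^{r(|x|+N)}0x\big).$$
Then $|F(x)|>|x|+N$. By (3), $F$ is a length-increasing reduction from $\Theta$ to $\Gamma$. It is also an embedding, since $x$ is recovered by applying $d$ and removing the padding. Its range is in P, because a proposed preimage can be checked by applying $F$.

In the other direction, let $G(\pi)=v\pi$, where $v$ is a header for $\Gamma$. This is an injective, length-increasing reduction with a polynomial-time inverse. Its range is in P because $\mathit{dom}(\Gamma)$ is.

Chains for $F$ and $G$ can thus be followed in polynomial time, and Lemma 7 gives a p-isomorphism. ∎

For the corollaries, let $C=\{0x:x\in S\}\cup\{1x:x\in\mathrm{SAT}\}$. With the usual encoding, the Cook–Levin reduction makes $C$ complete for NP under P-uniform $\mathrm{AC}^0$ reductions. We use the following observation of Kurtz, Mahaney and Royer (1995).

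> (∗) If $s$ is an injection and $k$ is a p-isomorphism from the set $C$ to the set $s(C)$, then $x\mapsto k(0x)$ is an embedding into $\mathit{ran}(s)$.

**Proof of Corollary 2.** Let $s$ be an honest polynomial-time injection. If P = UP, every such function has a polynomial-time inverse (Grollmann and Selman 1988), so $s$ is itself an embedding.

In any case, $s(C)$ is in NP by honesty, and $s$ reduces $C$ to $s(C)$ by injectivity. Under the Berman–Hartmanis conjecture the two sets are therefore p-isomorphic, and (∗) applies.

Under either assumption, there is no honest scrambler. Apply Theorem 3, and then Lemma 4 for the last sentence. ∎

**Proof of Corollary 3.** We use the theorem that any two sets complete for NP under P-uniform $\mathrm{AC}^0$ reductions are isomorphic via a bijection computable in P-uniform $\mathrm{AC}^0$ in both directions (Agrawal et al. 2001; see also Agrawal 2011).

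Let $f$ be the given reduction, and suppose $f_u$ is injective. All inputs of length $n$ have outputs of a common length, which must be at least $n$. So $f_u$ is non-shrinking, and $R_u=\mathit{ran}(f_u)$.

The set $f_u(C)$ is thus in NP. It is complete under P-uniform $\mathrm{AC}^0$ reductions, since $f_u$ is such a reduction from $C$. By the cited theorem and (∗), $R_u$ includes the range of an embedding. Apply Lemma 5. ∎

**Proof of Theorem 4.** For programming systems, call a family effective if it is uniformly partial recursive. Let $\bot$ be the empty function and $\top$ the constant function $0$. Define $\Theta(1^e)=\bot$ and $\Theta(1^e0x)=\varphi_e(x,\cdot)$, where $(\varphi_e)$ is a standard enumeration of the binary partial recursive functions. Lemma 1 again follows from the recursion theorem. In Example 1, the program $y$ searches for a preimage under $s$ and then runs that preimage.

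The only argument that used $\top$ as a greatest element is Lemma 2. Replace the family $\Lambda'$ there as follows. If $f(uz)=f(ux)$ for some $z<x$, then $\Lambda'(u,x)$ is empty. Otherwise, on input $t$, run the computation of $\Lambda(u,x)(t)$ in parallel with a search for some $z>x$ with $f(uz)=f(ux)$. Output the computed value if the computation ends first, and $0$ if the search ends first.

If $u$ is a header for $\Lambda'$ and $f_u$ repeats a value, then the first argument with that value represents a total function and the second represents the empty function. This is a contradiction. So $f_u$ is injective and $\Lambda'(u,x)=\Lambda(u,x)$ for all $x$. All other proofs are unchanged.

Statements 1 and 2 are equivalent by Theorem 3. Statements 1 and 3 are equivalent by its version for programming systems, since its counterexamples have domain $S$ and are therefore Gödel numberings.

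For statement 4, take a database signature with no predicate symbols, and let $\mathscr Q$ consist of the conjunctions of copies of one propositional letter. There is then a single database, and the only KBs are $\bot=\emptyset$ and $\top$. A KRF $\Gamma$ with domain $S$ is just the r.e. set $\{\pi:\Gamma(\pi)=\top\}$. Its reductions are many-one reductions, and it is p-universal iff this set is complete under polynomial-time many-one reductions. Theorem 3 for this choice of databases and queries shows that statements 1 and 4 are equivalent. ∎
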